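# Unlearning of rational expectations by neural networks with idle hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a nonlinear cobweb model forecast with a neural network that represents a rational expectations equilibrium exactly and has hidden units to spare. They use backpropagation with gain $t^{-\kappa}$, started late and close to a stable representation. For $\kappa>1/2$ they learn the equilibrium with probability tending to one. For $\kappa\le 1/2$, noise moves the idle units along an asymptotically deterministic path, and regular points of the stability boundary attract nearby paths. If the path reaches such a point, the agents abandon the equilibrium at a predictable date, and they do not return while the weights stay in a given compact set. This cannot happen if the equilibrium is expectationally stable in every state. If it is unstable in some state, but stable in an exposed state and for the network without idle units, it generically happens from an open set of stable representations at every sufficiently large width. In an example, one idle unit causes a permanent loss of rational expectations.

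*JEL classification:* C45; D83

*Keywords:* Adaptive learning; Neural networks; Rational expectations; Escape dynamics

## 1. Introduction

Adaptive learning is a common defence of rational expectations: agents who keep re-estimating a forecasting model may end up with correct forecasts. If the equilibrium is a nonlinear function of unknown form, the forecasting model has to be flexible. Heinemann (2000) therefore equips the agents with a neural network, trained by backpropagation with gain $t^{-\kappa}$, $0<\kappa\le1$. He studies this process through the associated differential equation of Ljung (1977), and warns that the network may have too few hidden units.

Agents who heed this warning will use too many. As Heinemann's footnote 13 points out, the equilibrium is then represented by a continuum of parameter vectors, to which the usual convergence results need not apply. He also reports a necessary condition for stability, due to Heinemann and Lange (1997), which restricts only the average feedback from expectations to outcomes. An equilibrium may thus be learnable although the feedback exceeds one in some states. Together, these two remarks suggest a question. *Can agents who have already learned rational expectations lose them because of hidden units that they do not use?*

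The answer depends on $\kappa$, which does not appear in the differential equation. A unit with output weight zero does not affect the forecast, but its input weights decide which deviations from equilibrium the agents can try out. Some positions of these weights are stable and others are not. Started late and near a stable position, the algorithm converges to the equilibrium with high probability if $\kappa>1/2$. If $\kappa\le1/2$, the idle units drift, and near a regular point of the stability boundary they drift towards that boundary with unbounded speed. The main result, Proposition 3.4, shows that the algorithm then leaves the equilibrium, and it determines the date. Section 4 shows when such starting positions exist.

This differs from two familiar kinds of instability. In the theory of strong expectational stability (Evans, 1989; Evans and Honkapohja, 2001), additional parameters matter because they add unstable eigenvalues. Here there are none at the starting point. The stability conditions of Ashwin et al. (2025) for neural networks likewise extend expectational stability analysis. In escape dynamics (Cho et al., 2002; Williams, 2019), a stable equilibrium is left through a rare sequence of shocks, after a time exponential in the inverse gain. Here typical shocks suffice, and the time is quadratic in the inverse gain.

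The closest mathematical work concerns stochastic gradient descent near a manifold of minima. The drift along the manifold was found by Blanc et al. (2020), and derived in general by Li et al. (2022) from a theorem of Katzenberger (1991). Proposition 3.1 is a version of their result for decreasing gains, and no novelty is claimed for the drift formula. For convergence under faster declining gains, see Fehrman et al. (2020). These results apply while the manifold is attracting. Partly stable continua occur in regression at suboptimal fits (Fukumizu and Amari, 2000; Wei et al., 2008), but an exact fit is always a minimum there. Forecast feedback removes this protection. The contribution here is to show that the drift itself brings about the loss of stability, and to follow the algorithm through the point where the earlier limit theorems stop.

The next section sets up the model. The algorithm is then followed along the continuum and across its stability boundary. Finally, the equilibria that are at risk are described.

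## 2. The model

### 2.1. The reduced form

The endogenous variable is determined by Heinemann's general reduced form

$$p_t=G(p_t^e,x_t)+\varepsilon_t. \tag{1}$$

The observed states $x_t$ are i.i.d. and have a density with compact support $\Omega\subset\mathbb R^k$. The errors $\varepsilon_t$ are i.i.d., bounded and independent of the states, with mean zero and variance $\sigma^2>0$. The function $G$ is infinitely differentiable in $p$, and $G$ and its $p$-derivatives are continuous in $(p,x)$.

Let $\phi$ be a rational expectations function, so that $G(\phi(x),x)=\phi(x)$ on $\Omega$. Put

$$\mu(x)=1-G_p(\phi(x),x),\qquad Q(h)=\mathrm E[\mu(x)h(x)^2].$$

The equilibrium is *expectationally stable in state $x$* if $\mu(x)>0$. The condition of Heinemann and Lange is $\mathrm E\mu>0$.

### 2.2. Networks with idle hidden units

Let $S(z)=1/(1+e^{-z})$. The agents forecast $p^e_t=f(x_t,\theta_t)$, where

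$$f(x,\theta)=f_0(x,\vartheta)+\sum_{j=1}^n q_jS(b_j+w_j'x). \tag{2}$$

Here $f_0$ is a network with an output constant and $m_0\ge0$ logistic hidden units, and $\phi=f_0(\cdot,\vartheta^*)$. The other $n$ units are *idle*.

This representation of $\phi$ is assumed to be irreducible: no unit has zero output weight or zero slope vector, and no two units have input weights (bias included) that agree up to sign. By Fukumizu (1996), the partial derivatives of an irreducible network with respect to its parameters are linearly independent functions. Being analytic, they are also independent in $L^2(x)$.

Let $\mathcal T$ be the span of the partial derivatives of $f_0$ at $\vartheta^*$. It contains the constants. We assume throughout that $Q$ is positive definite on $\mathcal T$. Without idle units, the equilibrium is then locally stable under learning for every $\kappa$.

Write $\theta=(\eta,a)$, where $\eta=(\vartheta-\vartheta^*,q_1,\dots,q_n)$ and $a=(b_j,w_j)_{j\le n}$. We call $a$ the *position* of the idle units. Every point $(0,a)$ yields rational expectations. With $\psi(x,a)=\nabla_\eta f(x,0,a)$, define

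$$H(a)=\mathrm E[\mu\psi\psi'],\qquad \Sigma(a)=\sigma^2\mathrm E[\psi\psi'].$$

A position $a$ is

- *stable* if $H(a)$ is positive definite;
- *unstable* if $H(a)$ has a negative eigenvalue;
- *critical* if $H(a)$ is positive semidefinite, its kernel is spanned by one unit vector $e$, $e'\Sigma(a)e>0$, and $v=\nabla_a(e'H(a)e)\neq0$, with $e$ held fixed in the differentiation.

Since $v$ is the gradient of the smallest eigenvalue, critical positions are regular points of the boundary between stable and unstable ones. The distance from equilibrium is measured by $d(\theta)=\max_{\Omega}|f(x,\theta)-\phi(x)|$.

### 2.3. The learning algorithm

From a starting date $t_0$ on, the agents use

$$\theta_{t+1}=\theta_t+\gamma_t\nabla_\theta f(x_t,\theta_t)\,(p_t-f(x_t,\theta_t)),\qquad \gamma_t=t^{-\kappa},\quad 0<\kappa\le1. \tag{3}$$

Contrary to a remark in Section 4 of Heinemann (2000), the associated differential equation is a gradient system. It reads $\dot\theta=-\nabla V(\theta)$, with the smooth potential

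$$V(\theta)=\mathrm E\int_{\phi(x)}^{f(x,\theta)}(u-G(u,x))\,du .$$

This is the device of the matching loss (Auer et al., 1996).

Let $\partial_i$ denote differentiation with respect to the coordinate $a^i$, let $\Delta$ denote a one-period increment, and let $\mathrm E_t$ denote expectation given the history up to $\theta_t$. We have $G(f,x)-f=-\mu\psi'\eta+O(|\eta|^2)$ and $\partial_if=(\partial_i\psi)'\eta$. Hence, uniformly on compact sets,

$$V=\tfrac12\eta'H\eta+O(|\eta|^3),\quad \nabla_\eta V=H\eta+O(|\eta|^2),\quad \partial_iV=\tfrac12\eta'\partial_iH\,\eta+O(|\eta|^3), \tag{4}$$

$$\mathrm E_t\Delta\theta=-\gamma_t\nabla V,\quad \mathrm E_t[\Delta\eta\Delta\eta']=\gamma_t^2(\Sigma+O(|\eta|)),\quad |\Delta\eta|\le C\gamma_t,\quad |\Delta a|\le C\gamma_t|\eta|. \tag{5}$$

Below, $C$ denotes constants that may change from line to line. By (4), the differential equation is attracted to the continuum at every stable position.

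We need two standard consequences of small gains. First, over a fixed horizon $\sum\gamma_t\le L$, the algorithm follows the differential equation with probability tending to one as $t_0\to\infty$. This holds uniformly over starting values whose solutions stay in a given compact set (cf. Benaïm, 1999, Section 4).

Second, $V$ essentially cannot rise. Fix a compact set $\mathcal K$, let $N_{\mathcal K}$ be the first date with $\theta_t\notin\mathcal K$, and let $\omega>0$. Before that date,

$$\Delta V=-\gamma_t|\nabla V|^2+\gamma_tM_t+O(\gamma_t^2),$$

with bounded martingale differences $M_t$. Cut time into blocks with $1\le\sum\gamma_t\le2$. By Azuma's maximal inequality, a partial sum of $\gamma_tM_t$ in the block starting at date $t$ exceeds $\omega/4$ in modulus with probability at most $2\exp(-\omega^2t^\kappa/C)$. These bounds are summable. An interval with $\sum\gamma_t=L$ meets at most $L+2$ blocks. Thus, with probability tending to one,

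$$V(\theta_j)-V(\theta_i)\le\omega-\sum_{t=i}^{j-1}\gamma_t\big(|\nabla V(\theta_t)|^2-\omega\big)\qquad\text{for all } t_0\le i<j\le N_{\mathcal K}. \tag{6}$$

Now let $v_1<v_2$. By Sard's theorem, the critical values of $V$ in $\mathcal K$ form a compact null set. So $(v_1,v_2)$ contains an interval $I$ such that $|\nabla V|$ is bounded away from zero on $\mathcal K\cap V^{-1}(I)$. For small $\omega$ and small gains, (6) excludes an upward crossing of $I$. Hence:

**Proposition 2.1.** *Let $\mathcal K$ be compact, $\omega>0$ and $v_1<v_2$. With probability tending to one as $t_0\to\infty$, uniformly in $\theta_{t_0}\in\mathcal K$, inequality (6) holds and there are no dates $i<j\le N_{\mathcal K}$ with $V(\theta_i)\le v_1$ and $V(\theta_j)\ge v_2$.*

## 3. Learning and unlearning of rational expectations

### 3.1. The drift of the idle units

The idle units move on the clock $s_t=\sum_{i=t_0}^{t-1}\gamma_i^2$. At a stable position, let $B_i(a)$ be the unique symmetric solution of $B_iH+HB_i=\partial_iH$. The *drift equation* is

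$$\frac{d\bar a}{ds}=F(\bar a),\qquad F_i=-\tfrac12\operatorname{tr}(B_i\Sigma). \tag{7}$$

Suppose that a solution $\bar a(s)$ is stable for $0\le s\le s_1$. We show that the algorithm follows it. Limits are taken as $t_0\to\infty$ and $\theta_{t_0}\to(0,\bar a(0))$, with deterministic starting values.

Choose a compact neighborhood $A$ of the path, consisting of stable positions. Choose $\delta,c_1>0$ such that $\eta'\nabla_\eta V\ge c_1|\eta|^2$ for $a\in A$ and $|\eta|\le\delta$. Let $N$ be the first date at which $a_t\notin A$, $|\eta_t|>\delta$ or $s_t>s_1$. For $t<N$, (5) gives

$$\mathrm E_t\Delta|\eta|^2\le-2c_1\gamma_t|\eta|^2+C\gamma_t^2, \tag{8}$$

$$\mathrm E_t\Delta|\eta|^4\le-4c_1\gamma_t|\eta|^4+C\gamma_t^2|\eta|^2+C\gamma_t^4\le-c_1\gamma_t|\eta|^4+C\gamma_t^3 .$$

Over the relevant dates, $\sum\gamma_t^2\le s_1+1$ and $\sum\gamma_t^3\to0$. Summation and the maximal inequality for nonnegative supermartingales yield

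$$\mathrm E\sum_{t<N}\gamma_t|\eta_t|^2\le C,\qquad \mathrm E\sum_{t<N}\gamma_t|\eta_t|^4\to0,\qquad \sup_{t\le N}|\eta_t|\to0\ \text{ in probability}. \tag{9}$$

Following the perturbed test function method (Kushner, 1984), put $y^i=a^i-\frac12\eta'B_i(a)\eta$. Since $\eta'B_iH\eta=\frac12\eta'\partial_iH\eta$, the terms of order $\gamma_t|\eta|^2$ cancel, and (4) and (5) give

$$\mathrm E_t\Delta y^i=\gamma_t^2F_i(a_t)+O(\gamma_t|\eta|^3+\gamma_t^2|\eta|+\gamma_t^3),\qquad |\Delta y^i|\le C(\gamma_t|\eta|+\gamma_t^2).$$

By (9) and the Cauchy–Schwarz inequality, the expected sum of the absolute remainders tends to zero. So does the variance of the martingale part, which is at most $C\,\mathrm E\sum(\gamma_t^2|\eta_t|^2+\gamma_t^4)$. Therefore

$$a_t=\bar a(0)+\sum_{i=t_0}^{t-1}\gamma_i^2F(a_i)+o_P(1)$$

uniformly in $t\le N$. By Gronwall's inequality, $a_t-\bar a(s_t)\to0$ in probability, uniformly in $t\le N$. With probability tending to one, the process is therefore not stopped by either of the first two conditions. We obtain:

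**Proposition 3.1.** *If a solution of (7) is stable on $[0,s_1]$, then $\sup_{t:\,s_t\le s_1}\big(|\eta_t|+|a_t-\bar a(s_t)|\big)\to0$ in probability.*

### 3.2. The direction of the drift

Near a critical position $a^*$, the smallest eigenvalue $\lambda(a)$ of $H(a)$ is simple and smooth, with unit eigenvector $e(a)$. The other eigenvalues are positive and bounded away from zero. In an eigenbasis of $H$,

$$(B_i)_{jl}=\frac{(\partial_iH)_{jl}}{\lambda_j+\lambda_l}.$$

Only one entry is unbounded as $\lambda\downarrow0$, so

$$F(a)=-\frac{e(a)'\Sigma(a)e(a)}{4\lambda(a)}\,\nabla\lambda(a)+O(1). \tag{10}$$

The weakest direction fluctuates most, and its fluctuations push the idle units to where it is weaker still.

As $\nabla\lambda(a^*)=v\ne0$, we have $d\lambda/ds\le-1/(C\lambda)$ and $|F|\le C/\lambda$ at stable positions near $a^*$. A path that starts there has length $O(\lambda)$ and reaches $\lambda=0$ in time $O(\lambda^2)$. Its end point is close to $a^*$ and hence critical.

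Call a stable position *fragile*, with *lifetime* $s^*$, if the solution of (7) starting from it is stable for $s<s^*<\infty$ and converges to a critical position as $s\uparrow s^*$. We have shown:

**Proposition 3.2.** *All stable positions sufficiently close to a critical position are fragile. In particular, if a critical position exists, there is a nonempty open set of fragile positions.*

### 3.3. The passage through a critical position

At a critical position the estimates (9) fail and the drift is undefined. We now show that the algorithm does not stall there, but falls to a strictly lower level of $V$. Let $\kappa\le1/2$, translate $a$ so that $a^*=0$, and write $\partial_vH=\sum_iv_i\partial_iH$. Then $e'\partial_vH(0)e=|v|^2$.

*The gradient near the critical point.* For large $L$, the matrix $\frac12\partial_vH+LH$ is positive definite at $a=0$, and hence nearby. By (4),

$$v'\nabla_aV+L\eta'\nabla_\eta V\ge|\eta|^2/C$$

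near the origin, so $|\eta|^2\le C|\nabla V|$. It follows that $|H\eta|\le C|\nabla V|$ and $|V|\le C|\eta||\nabla V|$. Thus, on a small ball $U$ around the origin and for some $c_2>0$,

$$|\nabla V|\ge c_2|\eta|^2,\qquad |\nabla V|\ge c_2|V|^{2/3}. \tag{11}$$

*Step 1: the forecast moves away from $\phi$.* Write $\eta=\xi e+\zeta$ with $\zeta\perp e$, and put $y=v'a$. Let $J=ee'-\chi(I-ee')$, where $\chi>0$ is so small that $\operatorname{tr}(J\Sigma(0))>0$.

We have $e'H(a)e=y+O(|a|^2)$ and $|H(a)e|=O(|a|)$, and $H(a)$ is uniformly positive definite on $e^\perp$. By (4) and Young's inequality, there is $c_3>0$ such that near the origin

$$\eta'J\nabla_\eta V\le(y+C|a|^2)\xi^2-c_3|\zeta|^2+C|\eta|^3,\qquad v'\nabla_aV\ge\tfrac14|v|^2\xi^2-C|\zeta|^2. \tag{12}$$

For small $\rho>0$, consider the region $R=\{|a|\le\rho^{2/3},\ |\eta|\le\rho^2\}$ and the function¹

$$\Psi=\frac{2}{|v|^2}(y+\rho)_+^2-\frac12\eta'J\eta .$$

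The first term has a Lipschitz derivative, so (5) gives

$$\mathrm E_t\Delta\Psi\le\gamma_t\Big[\eta'J\nabla_\eta V-\frac{4}{|v|^2}(y+\rho)_+\,v'\nabla_aV\Big]-\frac{\gamma_t^2}{2}\operatorname{tr}(J\Sigma(a))+C\gamma_t^2|\eta| .$$

Insert (12). The coefficient of $\xi^2$ in the bracket is at most

$$y-(y+\rho)_++C|a|^2\le-\rho+C\rho^{4/3},$$

whatever the sign of $y$. The coefficient of $|\zeta|^2$ is at most $-c_3+C\rho^{2/3}$, and the cubic term is at most $C\rho^2|\eta|^2$. Hence, on $R$,

$$\mathrm E_t\Delta\Psi\le-\tfrac12\rho\,\gamma_t|\eta|^2-c_4\gamma_t^2, \tag{13}$$

with $c_4>0$ independent of $\rho$.

Start with $|a|\le\rho$ and $|\eta|\le\rho^6$, take $t_0$ large given $\rho$, and let $N$ be the exit date from $R$. Initially $\Psi\le C\rho^2$, and $\Psi\ge-C\rho^4$ up to and including date $N$. Summing (13) gives

$$\mathrm E\sum_{t<N}\gamma_t|\eta_t|^2\le C\rho,\qquad \mathrm E\,s_N\le C\rho^2 .$$

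Because $\sum\gamma_t^2=\infty$, the date $N$ is finite almost surely. By (4) and (5), the expected increments of $a$ are $O(\gamma_t|\eta|^2)$ and their variances are $O(\gamma_t^2|\eta|^2)$. So

$$\mathrm E|a_N|\le C\rho+C(\gamma_{t_0}\rho)^{1/2}\le C\rho .$$

By Markov's inequality, with probability at least $1-C\rho^{1/3}$ we have $s_N\le\rho$ and $|a_N|\le\rho^{2/3}$. In that case $|\eta_N|>\rho^2$.

*Step 2: the potential becomes negative.* Put $\beta=\rho^2$, and suppose that $|\eta_N|>\beta$ and that (6) holds on the closure of $U$ with $\omega=c_2^2\beta^{12}$.

Let $i$ be the date following the last visit to $\{|\eta|\le\beta^3\}$ before $N$. Then $V(\theta_i)\le C\beta^6$. By (11), $|\nabla V|^2\ge\omega$ at all dates $i\le t<N$.

After the last visit to $\{|\eta|\le\beta/2\}$ we even have $|\nabla V|^2\ge c_2^2\beta^4/16$. Since $|\Delta\eta|\le C\gamma_t$, the gains at these dates sum to at least $\beta/C$. For small $\rho$, (6) therefore gives

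$$V(\theta_N)\le C\beta^6+\omega-\beta^5/C\le-\beta^6 .$$

*Step 3: the fall has a size independent of $\rho$.* Along a solution of $\dot\theta=-\nabla V$ in $U$ with $V<0$, (11) implies that $(-V)^{1/3}$ grows at a rate of at least $c_2|\dot\theta|/3$. The solution starting at $\theta_N$ thus covers a distance of at most $3(2c)^{1/3}/c_2$ before it reaches $\{V\le-2c\}$. Choose $c>0$ so that this is less than a quarter of the radius of $U$.

For small $\rho$ the solution then stays well inside $U$. By (11) and Step 2, it reaches $\{V\le-2c\}$ within a time $L(\rho)$. The algorithm follows it with probability tending to one, while $s_t$ advances by at most $\gamma_{t_0}(L(\rho)+1)\to0$. Summarizing:

**Proposition 3.3.** *Let $\kappa\le1/2$, let $a^*$ be critical, and let $U$ be a neighborhood of $(0,a^*)$. There are $c,C>0$ such that the following holds for all small $\rho$ and, given $\rho$, all large $t_0$. From any start with $|a-a^*|\le\rho$ and $|\eta|\le\rho^6$, with probability at least $1-C\rho^{1/3}$, the algorithm reaches $\{V\le-c\}$ without leaving $U$ and before $s_t$ exceeds $2\rho$.*

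### 3.4. The role of the gain

If $\kappa>1/2$, then $s_\infty\to0$ as $t_0\to\infty$. By Section 3.1, with probability tending to one the process is never stopped. On this event, (8) and the supermartingale convergence theorem show that $|\eta_t|^2$ converges and $\sum\gamma_t|\eta_t|^2<\infty$. Hence $\eta_t\to0$. The position converges too, because its expected increments and their variances are summable.

If $\kappa\le1/2$ and the starting position is fragile, choose $s_1<s^*$ with $s^*-s_1<\rho$ and with $\bar a(s_1)$ within $\rho/2$ of the critical end point. By Proposition 3.1, with probability tending to one, $V$ stays near zero while $s_t\le s_1$, and at the last such date the starting conditions of Proposition 3.3 hold. Apply that proposition from this date, and then let $\rho\to0$.

Proposition 2.1 prevents a return from $\{V\le-c\}$ to $\{V\ge-c/2\}$. Finally, $|V|\le Cd^2$ whenever $d\le1$, so $V\le-c/2$ keeps the forecast away from $\phi$. This proves the main result.

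**Proposition 3.4.** *Let $\bar a(0)$ be a stable position, and let $t_0\to\infty$ and $\theta_{t_0}\to(0,\bar a(0))$.*

*(a) If $\kappa>1/2$, then with probability tending to one, $\theta_t$ converges to an exact representation of $\phi$.*

*(b) If $\kappa\le1/2$ and $\bar a(0)$ is fragile with lifetime $s^*$, there is $c>0$ such that the first date $T$ with $V(\theta_T)\le-c$ satisfies*

$$\sum_{t=t_0}^{T-1}\gamma_t^2\to s^*\quad\text{in probability}.$$

*For every $s_1<s^*$, $\max_{s_t\le s_1}d(\theta_t)\to0$ in probability. Given a neighborhood of the closure of the path $(0,\bar a(s))$, $c$ can be chosen so that, with probability tending to one, the weights stay in it up to date $T$.*

*(c) In case (b) there is $d_0>0$ such that, for every compact $\mathcal K$, with probability tending to one, $V(\theta_t)\le-c/2$ and $d(\theta_t)\ge d_0$ at all dates $T\le t\le N_{\mathcal K}$.*

In calendar time,

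$$\frac{T-t_0}{t_0^{2\kappa}}\to s^*\quad(\kappa<\tfrac12),\qquad\qquad \frac{T}{t_0}\to e^{s^*}\quad(\kappa=\tfrac12).$$

Since $F$ is proportional to $\sigma^2$, smaller shocks lengthen the lifetime in proportion to $1/\sigma^2$. They do not change which positions are fragile.

## 4. Which equilibria can be unlearned?

### 4.1. General equilibria

Suppose first that $\mu>0$ on $\Omega$. For small $\delta$, we have $V\ge\mathrm E(f-\phi)^2/C$ whenever $d\le\delta$. So $V$ has a positive minimum on the compact set $\{\theta\in\mathcal K:\delta/2\le d(\theta)\le\delta\}$. Since the steps are small, $d$ cannot exceed $\delta$ without a visit to this set. Proposition 2.1 gives:

**Proposition 4.1.** *Let $\mu>0$ on $\Omega$, and fix any $\kappa$, $n$, position $a$, $\delta>0$ and compact neighborhood $\mathcal K$ of $(0,a)$. As $t_0\to\infty$ and $\theta_{t_0}\to(0,a)$, the probability that $d(\theta_t)\le\delta$ for all $t\le N_{\mathcal K}$ tends to one.*

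This covers Heinemann's basic model $p_t=\alpha p_t^e+g(x_t)+\varepsilon_t$ with $\alpha<1$.

For the opposite case, consider the economies $G^\nu=G+\nu(p-\phi(x))$. They share the equilibrium $\phi$, with $\mu$ replaced by $\mu-\nu$. Three observations are needed.

*(i) For every $n$ and almost every $\nu$: if $G^\nu$ has a stable and an unstable position, it has a critical one.*

Let $\mathcal A$ be the set of positions at which every $w_j$ has a positive first coordinate, and no idle unit agrees up to sign with any other unit of (2). It is an open convex set with finitely many affine subspaces of codimension at least two removed, and so it is connected. By Fukumizu's result, $\Sigma$ is positive definite on $\mathcal A$. The sets of stable and of unstable positions are open. They are invariant under changing the sign of a unit, because $S(-z)=1-S(z)$. Hence both meet $\mathcal A$.

On $\mathcal A$, let $\Lambda(a)$ be the minimum of $Q(h)/\mathrm Eh^2$ over the span of $\psi(\cdot,a)$. This is the smallest eigenvalue of $H$ relative to $\Sigma/\sigma^2$, and $a$ is stable for $G^\nu$ exactly when $\Lambda(a)>\nu$. The function $\Lambda$ is smooth on the open set where this eigenvalue is simple. By Sard's theorem, almost every $\nu$ is a regular value of this restriction.

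Fix such a $\nu$. Join a stable to an unstable position by a polygonal path in $\mathcal A$ that moves one unit at a time, and take the first point with $\Lambda=\nu$. If unit $j$ is the one moving, the form $H-\nu\Sigma/\sigma^2$ on the hyperplane $\{q_j=0\}$ has not changed since the start of that leg, where it was positive definite. So its kernel is one-dimensional. The corresponding vector $v$ is a positive multiple of $\nabla\Lambda\neq0$, and the point is critical.

*(ii) If $\mu<0$ in some state, unstable positions exist for all large $n$.*

The continuous function $h=\max(-\mu,0)$ has $Q(h)<0$. Every continuous function on $\Omega$ is a uniform limit of networks (Hornik et al., 1989). So some network has $Q<0$, and any position that includes its units is unstable.

*(iii) If $\mu(x^\circ)>0$ at an exposed state $x^\circ$, stable positions exist for every $n$.*

A state is *exposed* if it is the unique maximizer on $\Omega$ of a linear function $u'x$. For $k=1$, these are the smallest and the largest state.

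Choose $n$ nested caps $\{u'x>r_j\}$ with distinct positive probabilities at most $\pi$, so small that $\mu\ge\mu(x^\circ)/2$ on them. For $h$ in the span of their indicators and $g\in\mathcal T$, in $L^2$ norms,

$$Q(g+h)\ge\|g\|^2/C+\tfrac12\mu(x^\circ)\|h\|^2-C\sqrt\pi\,\|g\|\|h\| .$$

This is positive definite for small $\pi$. The units $S(L(u'x-r_j))$ converge to the indicators in $L^2$ as $L\to\infty$, and so they form a stable position for large $L$.

The strict inequalities assumed in (ii) and (iii), the negativity of $Q$ on the network in (ii), and the positivity of $Q$ on $\mathcal T$ all persist for $\nu$ in an interval around zero that does not depend on $n$. With Proposition 3.2 we get:

**Proposition 4.2.** *Let $Q$ be positive definite on $\mathcal T$, let $\mu<0$ in some state, and let $\mu>0$ in some exposed state. There is $n_0$ such that, for almost every $\nu$ near zero and every $n\ge n_0$, the economy $G^\nu$ has a nonempty open set of fragile positions.*

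### 4.2. Steady states and a single idle unit

For a constant equilibrium ($m_0=0$) and $n=1$, the condition becomes explicit. Here $\mathcal T$ consists of the constants, so $\mathrm E\mu>0$. The sign of $\det H$ is that of $\tilde Q(S,S)$, where

$$\tilde Q(g,h)=\mathrm E[\mu gh]-\mathrm E[\mu g]\,\mathrm E[\mu h]/\mathrm E\mu .$$

Fix $w\ne0$. Let $I_r$ be the indicator of $\{w'x>r\}$, and let $m(r)=\mathrm E[\mu I_r]/\mathrm E\mu$. Then

$$\tilde Q(I_r,I_{r'})=\mathrm E\mu\cdot m(r')\,(1-m(r))\qquad\text{for } r\le r'.$$

The function $m$ runs continuously from one to zero. A steep unit with threshold at a point where $m=1/2$ is therefore stable, and one with threshold at a point where $m<0$ is unstable.

If $\mu$ has a nonnegative integral over every half-space, then $0\le m\le1$. Since $S(b+w'x)=\int S'(b+r)I_r\,dr$, it follows that $\tilde Q(S,S)\ge0$. No position is then unstable, and so none is critical. Together with (i), this gives:

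**Proposition 4.3.** *Let $\phi$ be constant, $\mathrm EG_p<1$ and $n=1$. If the mean of $G_p(\phi,x)$ conditional on a half-space of states never exceeds one, there is no fragile position. If it exceeds one for some half-space, then for almost every $\nu$ near zero the economy $G^\nu$ has a nonempty open set of fragile positions.*

### 4.3. A permanent loss of rational expectations

Proposition 3.4(c) leaves open what happens if the weights leave $\mathcal K$. In the following economy, with probability tending to one, they do not. Let $k=n=1$, $m_0=0$ and

$$G(p,x)=(1-\mu_0(x)+\nu)\,p-p^3,\qquad \phi=0. \tag{14}$$

The derivative $S^{(j)}$ is a polynomial of degree $j+1$ in $S$, and $x$ and $S(x)$ are algebraically independent. So the functions $1$ and $x^iS^{(j)}(x)$, $0\le i\le j\le3$, are linearly independent. We can therefore choose a linear combination $\mu_0$ of them such that $\mathrm E\mu_0=1$ and, near $a^\circ=(b,w)=(0,1)$,

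$$h(b,w):=\mathrm E[\mu_0S(b+wx)]=-\tfrac13b^3-b(w-1)^2+O(|a-a^\circ|^4).$$

Since $S^2=S-S'$, for $\nu=0$ we obtain

$$\det H=h-\partial_bh-h^2=b^2+(w-1)^2+O(|a-a^\circ|^3).$$

Thus the smallest eigenvalue $\lambda$ has a nondegenerate minimum zero at $a^\circ$, and it decreases strictly with $\nu$.

Fix a small closed disc $D$ around $a^\circ$. For all small $\nu>0$, the function $\lambda$ is strongly convex on $D$, has a negative minimum there, and exceeds some $\lambda_1>0$ on $\partial D$. All constants can be taken independent of $\nu$. At stable positions in $D$, strong convexity gives $|\nabla\lambda|^2\ge\lambda/C$.

Expansion (10) holds uniformly on $D$. After reducing $\lambda_1$, it yields $d\lambda/ds\le-1/C$ wherever $0<\lambda<\lambda_1$. The points of $D$ with $\lambda=0$ are critical. Hence every position in $D$ with $0<\lambda<\lambda_1$ is fragile, and its path stays in the interior of $D$.

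In this economy,

$$V=\tfrac12\eta'H(a)\eta+\tfrac14\mathrm Ef^4 .$$

So $V\ge0$ when $a$ is near $\partial D$. Also $V>0$ when $a\in D$ and $|\eta|\ge r$, for some large $r$. Take $\mathcal K=\{a\in D,\ |\eta|\le r+1\}$. The set $\mathcal K\cap\{V<0\}$ has a positive distance from the complement of $\mathcal K$. As the steps are small, Proposition 3.4(b) and (c) imply that $N_{\mathcal K}=\infty$ with probability tending to one.

On the compact set $\mathcal K\cap\{V\le-c/2\}$, the forecast $f$ is a nonzero analytic function. The systematic error $G(f,x)-f=-f(\mu+f^2)$ is therefore nonzero almost everywhere on $\{\mu>0\}$, an event of positive probability. By compactness its mean square is bounded away from zero. Hence:

**Proposition 4.4.** *For any density of a scalar state with compact support, there are a continuous $\mu_0$ and a neighborhood $D'$ of $a^\circ$ with the following property. For all small $\nu>0$, the steady state of (14) is locally stable under learning without hidden units. With one hidden unit, let $t_0\to\infty$ and $\theta_{t_0}\to(0,a)$, where $a$ is any stable position in $D'$. Then, with probability tending to one:*

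*(a) if $\kappa>1/2$, expectations converge to the steady state;*

*(b) if $\kappa\le1/2$, the mean-squared forecast error exceeds its rational expectations value $\sigma^2$ by a fixed positive amount at every date from $T$ on.*

The unstable positions in $D$ shrink to a point as $\nu\downarrow0$, whereas $D'$ does not depend on $\nu$. The idle unit finds an arbitrarily small region of instability from a fixed distance.

## 5. Conclusions

Spare hidden units protect agents against misspecification, but with forecast feedback they can cost them an equilibrium that they have already learned. The associated differential equation gives no warning of this. It is the same for all $\kappa$, and it classifies the starting point as stable. For $\kappa>1/2$ this classification is reliable. For $\kappa\le1/2$ the idle units keep moving, and the drift equation (7) tells whether and when they reach a critical position. Stability in every state rules out a loss of the equilibrium while the weights stay in a given compact set. Stability on average does not.

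The results are local, since they concern late starting dates and weights close to an exact representation. It is not claimed that every stable position is fragile, and paths of (7) that go to infinity or end at degenerate boundary points have not been analyzed. Outside the example of Section 4.3, the loss of the equilibrium is shown to last only as long as the weights remain in a prescribed compact set.

---

¹ The form of $\Psi$ is suggested by quantities that gradient flow conserves and gradient noise does not (cf. Kunin et al., 2021). For $V=y\xi^2/2$, the quantity $y^2-\xi^2/2$ is conserved by the flow, and noise in $\xi$ lowers its mean.

## References

Ashwin, J., Beaudry, P., Ellison, M., 2025. Neural network learning for nonlinear economies. Journal of Monetary Economics, article 103723.

Auer, P., Herbster, M., Warmuth, M.K., 1996. Exponentially many local minima for single neurons. Advances in Neural Information Processing Systems 8.

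Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, 1–68.

Blanc, G., Gupta, N., Valiant, G., Valiant, P., 2020. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. Conference on Learning Theory.

Cho, I.-K., Williams, N., Sargent, T.J., 2002. Escaping Nash inflation. Review of Economic Studies 69, 1–40.

Evans, G.W., 1989. The fragility of sunspots and bubbles. Journal of Monetary Economics 23, 297–317.

Evans, G.W., Honkapohja, S., 2001. Learning and Expectations in Macroeconomics. Princeton University Press.

Fehrman, B., Gess, B., Jentzen, A., 2020. Convergence rates for the stochastic gradient descent method for non-convex objective functions. Journal of Machine Learning Research 21.

Fukumizu, K., 1996. A regularity condition of the information matrix of a multilayer perceptron network. Neural Networks 9, 871–879.

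Fukumizu, K., Amari, S., 2000. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 317–327.

Heinemann, M., 2000. Adaptive learning of rational expectations using neural networks. Journal of Economic Dynamics and Control 24, 1007–1026.

Heinemann, M., Lange, C., 1997. As reported in Heinemann (2000), Section 4.

Hornik, K., Stinchcombe, M., White, H., 1989. Multilayer feedforward networks are universal approximators. Neural Networks 2, 359–366.

Katzenberger, G.S., 1991. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability 19, 1587–1628.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D.L.K., Tanaka, H., 2021. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. International Conference on Learning Representations.

Kushner, H.J., 1984. Approximation and Weak Convergence Methods for Random Processes. MIT Press.

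Li, Z., Wang, T., Arora, S., 2022. What happens after SGD reaches zero loss? A mathematical framework. International Conference on Learning Representations.

Ljung, L., 1977. Analysis of recursive stochastic algorithms. IEEE Transactions on Automatic Control 22, 551–575.

Wei, H., Zhang, J., Cousseau, F., Ozeki, T., Amari, S., 2008. Dynamics of learning near singularities in layered networks. Neural Computation 20, 813–843.

Williams, N., 2019. Escape dynamics in learning models. Review of Economic Studies 86, 882–912.
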